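# Random Quadratic Form on a Sphere: Hemispheres or Fractal Basins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Quadratic Form (RQF) of Engel and Shalova sorts the points of a sphere into two clusters. We ask what the interface between the two basins looks like. For the RQF it is a great sphere, and we prove that this regularity is rigid. Consider a stochastic flow on a closed manifold of dimension $d\ge2$ that satisfies Hörmander's condition on the unit tangent bundle, has a negative maximal Lyapunov exponent, and forms at least two clusters. Then either the manifold is a sphere and the flow is linear in suitable smooth coordinates, or the interface almost surely has Hausdorff dimension strictly between $d-1$ and $d$.

In particular, every small nonlinear perturbation of the RQF that keeps its antipodal symmetry has a fractal interface. This does not happen for the deterministic quadratic form. Under the same Hörmander condition, we also settle the equality case in Elworthy's topological obstruction to moment stability.

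## 1 Introduction

The Random Quadratic Form of Engel and Shalova [ES26] is the Stratonovich equation
$$
\mathrm dX_t=-P_{X_t}\,\partial Q_t\,X_t,\qquad P_x=I-xx^T,\qquad Q_t=\tfrac1{\sqrt2}(B_t+B_t^T), \tag{1}
$$
on $\mathbb S^{n-1}$, where $B_t$ is a matrix of independent Brownian motions. They show that solutions driven by the same noise gather in two antipodal clusters. Each realization of the noise therefore cuts the sphere into two basins. What does the cut look like?

For (1) it is a great sphere. One might expect a regular cut for any system with a similar gradient structure or the same symmetry. We show that, among nondegenerate flows, it occurs only for linear ones.

### 1.1 Basins of the RQF

By [ES26, proof of Theorem 4.8], the scalar product of two solutions of (1) is a diffusion with drift $-2z(1-z^2)$ and variance $4(1-z^2)^2$. By Itô's formula, their angle solves
$$
\mathrm d\vartheta_t=2\sin\vartheta_t\,\mathrm d\beta_t \tag{2}
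$$
for a Brownian motion $\beta$. Hence two points go to different poles with probability $\vartheta_0/\pi$. This is also the probability that a uniformly random hyperplane separates them.

Our proofs rest on this *separation probability*. For a general flow it behaves like a power $\kappa\le1$ of the distance. If $\kappa<1$, a finely subdivided curve changes basin many times on average, and we turn this average into an almost sure Cantor set of crossings. If $\kappa=1$, the separation probability is the distance of a Finsler metric whose geodesics are preserved by the flow. This forces projective geometry.

### 1.2 Motivation: nonlinear layers in transformers

In [ES26], equation (1) models tokens passing through randomly initialized linear layers, and the effect of an activation function is left open. A weak odd nonlinearity, such as the drift $\varepsilon P_x\tanh(x)$, still gives two antipodal clusters. We show that it changes how tokens are assigned to them. Moving a token by a small distance $r$ changes its cluster with probability $r^{\kappa+o(1)}$, where $\kappa<1$, and the decision boundary is fractal.

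### 1.3 Related work

**Synchronization by noise.** Le Jan [LJ87] proved that a negative maximal Lyapunov exponent leads to finitely many clusters; see also [Bax91, FGS17]. Flows on spheres are studied in [Bax86, Rai99] and, in connection with neural networks, in [ES26, Sha26, ABG+26]. These works concentrate on the attractor and the two-point motion.

**Moment stability and topology.** Baxendale and Stroock [BS88] developed the moment Lyapunov function $\Lambda$ of a stochastic flow and related its nontrivial zero to the escape of the two-point motion from the diagonal. Lemma 4.6 below is a version of their estimate. Elworthy observed that $\Lambda(1)<0$ is possible only on simply connected manifolds; see [ER96, Corollary 1B.1] and [Li94]. His argument, like that of Lawson and Simons [LS73], averages the length of a minimizer. We start from the same argument and analyse equality, for which we know of no earlier classification.

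**Fractal basin boundaries.** The exponent $\kappa$ is a noise-averaged version of the uncertainty exponent of [MGOY85]. That exponent has been studied for random open maps [BAE13] and for skew products [Kel15]. The model for our alternative is Bowen's theorem [Bow79] that the limit set of a quasi-Fuchsian surface group is a round circle or has dimension greater than one. Our flows need be neither conformal nor uniformly hyperbolic. We use regeneration times instead, in the spirit of [SZ99] and of the pivotal times of [Gou22].

### 1.4 Main results

We state the results informally here. The precise versions are Theorem 4.1, Corollary 4.2 and Theorem 4.3.

**Theorem 1.1 (Hemispheres or fractal basins).** *Suppose that a nondegenerate stochastic flow on a closed manifold of dimension $d\ge2$ has a negative maximal Lyapunov exponent and at least two clusters. Then exactly one of the following holds:*

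- *the flow is smoothly conjugate to a linear flow on $\mathbb S^d$, and its basins are two hemispheres;*
- *almost surely, the interface between the basins has Hausdorff dimension in $(d-1,d)$ near each of its points.*

*For $n\ge3$, all sufficiently small nonlinear odd perturbations of the RQF are of the second kind.*

**Theorem 1.2 (Equality in Elworthy's obstruction).** *On a closed manifold of dimension $d\ge2$ that is not simply connected, a nondegenerate stochastic flow increases the mean length of curves exponentially, unless it is conjugate to a linear flow on $\mathbb{RP}^d$.*

Section 2 treats deterministic and linear flows, and Section 3 collects the results we cite. The proofs are in Section 4. Section 5 discusses the assumptions and what remains open.

## 2 Deterministic and Linear Flows

If $A$ is symmetric with simple eigenvalues, then $\dot x=-P_xAx$ is the gradient flow of a Morse function with two minima. By the $\Omega$-stability theorem [Sma70], after a $C^1$-small perturbation every orbit still converges to one of $2n$ hyperbolic equilibria, two of which are sinks. The complement of their basins is a finite union of stable manifolds of dimension at most $n-2$. So small perturbations of the deterministic quadratic form never raise the dimension of the interface.

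Call a vector field on $\mathbb S^d$ *linear* if it has the form $x\mapsto P_xAx$ for a real matrix $A$. These fields form a Lie algebra isomorphic to $\mathfrak{sl}_{d+1}(\mathbb R)$. A Stratonovich equation with linear coefficients generates a *linear flow* $\varphi_tx=\Phi_tx/|\Phi_tx|$, where the matrix $\Phi_t$ solves the corresponding linear equation. Such a flow maps half great circles to half great circles and descends to $\mathbb{RP}^d$.

**Lemma 2.1 (Hemispheres).** *Fix a realization of a linear flow and a point $a\in\mathbb S^d$. Let $U$ be the interior of $\{x:\operatorname{dist}(\varphi_tx,\varphi_ta)\to0\}$. If $U\cup(-U)$ is dense, then $U$ is an open hemisphere.*

*Proof.* The nonzero vectors $x$ for which the angle between $\Phi_tx$ and $\Phi_ta$ tends to zero form a convex cone. Its interior is the cone over $U$. This open convex cone misses the origin, so it lies in an open half-space. By assumption it is dense in that half-space, and an open convex set is the interior of its closure. ∎

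## 3 Background on Stochastic Flows

### 3.1 Flows and their support

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$. For smooth vector fields $V_0,\dots,V_m$, consider
$$
\mathrm dX_t=V_0(X_t)\,\mathrm dt+\sum_{j=1}^mV_j(X_t)\,\partial W^j_t. \tag{3}
$$
The Brownian motions are two-sided, $\theta_t$ is the Wiener shift, and $\mathcal F_t$ is generated by the increments before time $t$. We write $\varphi_{s,t}$ for the flow and put $\varphi_t=\varphi_{0,t}$. Balls $B(x,r)$ are open.

Diffeomorphisms and vector fields lift to the bundle of directions $SM=(TM\setminus0)/\mathbb R_+$, which is connected. Throughout we assume the nondegeneracy condition of [BS88]:

**(H)** *The Lie algebra generated by the lifts of $V_1,\dots,V_m$ spans every tangent space of $SM$.*

The fields of (1) generate $\mathfrak{sl}_n\supset\mathfrak{so}_n$. So for $n\ge3$ the RQF satisfies (H), as does any equation obtained from it by adding drift or independent noise.

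**Proposition 3.1 (Regularity, [Kun90]).** *For each $T$, the suprema over $t\in[0,T]$ of the $C^2$ norms of $\varphi_t$ and $\varphi_t^{-1}$ have finite moments of all orders.*

Consequently there is a constant $L>0$ with $\sup_{t\ge0}e^{-Lt}\operatorname{Lip}\varphi_t<\infty$ almost surely. Also, the Lipschitz constants of $\varphi_{jT,jT+s}^{\pm1}$ are $e^{o(j)}$, uniformly in $s\in[0,T]$. Exponential rates can therefore be checked along multiples of $T$.

Let $\mathcal H$ be the group generated by the flows of $V_1,\dots,V_m$. Chow's theorem and the support theorem [SV72] give the following.

**Proposition 3.2 (Support).**

1. *$\mathcal H$ is transitive on $SM$. If $x_j\to z$ in $M$, there are $g_j\in\mathcal H$ with $g_jx_j=z$ and $g_j\to\mathrm{id}$ in $C^1$.*
2. *For $v\ne0$, the direction of $\mathrm D\varphi_1v$ has full support in $SM$.*
3. *Let $E\subset M^l$ be closed, and suppose that the $l$-point motion started at any point of $E$ almost surely stays in $E$. Then $E$ is mapped into itself by $\mathcal H$ and by $e^{tV_0}$ for $t\ge0$.*

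*Parts 1 and 3 also hold for the lifted equation on a connected covering of $M$.*

### 3.2 Moment Lyapunov exponents

**Proposition 3.3 (Moment Lyapunov function, [BS88]).** *There is a convex analytic function $\Lambda$ with $\Lambda(0)=0$ such that $\Lambda'(0)$ is the maximal Lyapunov exponent $\lambda$, and with the following property. For each $p$ there is a smooth function $F_p>0$ on $TM\setminus0$, positively homogeneous of degree $p$, such that*
$$
\mathbb E\,F_p(\mathrm D\varphi_tv)=e^{\Lambda(p)t}F_p(v). \tag{4}
$$

Thus $\mathbb E|\mathrm D\varphi_tv|^p$ is comparable to $e^{\Lambda(p)t}|v|^p$, uniformly in $t\ge0$ and $v$. In particular, $\Lambda(1)$ is the growth rate of the mean length of any nonconstant smooth curve. Applying this to a half great circle gives
$$
\Lambda(1)=0\quad\text{for linear flows.} \tag{5}
$$

### 3.3 Random attractors and basins

**Proposition 3.4 (Clusters, [LJ87, Bax91]).** *Equation (3) has a unique stationary measure $\rho$, which has full support. The weak limit $\mu_\omega=\lim_{t\to\infty}(\varphi_{-t,0})_*\rho$ exists almost surely. If $\lambda<0$, then $\mu_\omega$ is uniform on an $\mathcal F_0$-measurable set $A(\omega)=\{a_1,\dots,a_N\}$ of deterministic finite size, and $\varphi_tA(\omega)=A(\theta_t\omega)$.*

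Put $a_i(t)=\varphi_ta_i$, and write $x\sim y$ if $\operatorname{dist}(\varphi_tx,\varphi_ty)\to0$.

**Definition 3.5 (Basins and interface).** The *basin* $U_i$ is the interior of $\{x:x\sim a_i\}$. The *interface* is
$$
\Sigma=\bigcup_{i\ne j}\overline{U_i}\cap\overline{U_j}.
$$

## 4 Main Results

**Theorem 4.1 (Hemispheres or fractal basins).** *Assume (H), $\lambda<0$ and $N\ge2$. Then $\Lambda$ has a unique positive zero $\kappa$, and $\kappa\le1$.*

1. *If $\kappa=1$, there is a smooth diffeomorphism $M\to\mathbb S^d$ that makes $V_0,\dots,V_m$ linear. Moreover $N=2$, and in these coordinates the basins are almost surely opposite open hemispheres.*
2. *If $\kappa<1$, there is no such diffeomorphism. There is a constant $\delta>0$ such that, almost surely, every open set $O$ meeting $\Sigma$ satisfies*
$$
d-1+\delta\le\dim_H(\Sigma\cap O)\le d-\kappa .
$$
*There is also a constant $\eta>0$ such that, for every $C^1$ curve $\gamma:[0,1]\to M$,*
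$$
\liminf_{t\to\infty}\tfrac1t\log\operatorname{length}(\varphi_t\gamma)\ge\eta\quad\text{almost surely on }\{\gamma(0)\not\sim\gamma(1)\}.
$$

**Corollary 4.2 (Perturbed RQF).** *Let $n\ge3$. Let $Y_0,\dots,Y_l$ be smooth vector fields on $\mathbb S^{n-1}$ with $Y_j(-x)=-Y_j(x)$, not all linear, and let the $W^j$ be independent of $Q$. For all sufficiently small $\varepsilon\ne0$, the equation*
$$
\mathrm dX_t=-P_{X_t}\partial Q_tX_t+\varepsilon Y_0(X_t)\,\mathrm dt+\varepsilon\sum_{j=1}^lY_j(X_t)\,\partial W^j_t
$$
*has two antipodal clusters, and $n-2<\dim_H\Sigma<n-1$ almost surely.*

The last result needs no assumption on $\lambda$.

**Theorem 4.3 (Equality in Elworthy's obstruction).** *Assume (H), and suppose that $M$ is not simply connected. Then $\Lambda(1)>0$, unless a smooth diffeomorphism $M\to\mathbb{RP}^d$ makes the flow linear. In that case $\Lambda(1)=0$.*

### 4.1 The separation probability

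In Sections 4.1 and 4.2 we assume $\lambda<0$ and $N\ge2$. In particular, $\Lambda(p)<0$ for small $p>0$.

**Lemma 4.4 (Local stability).** *If $p>0$ and $\Lambda(p)<0$, there is a constant $C$ such that, for all $x$ and $r$,*
$$
\mathbb P\big(\operatorname{diam}\varphi_tB(x,r)\not\to0\big)\le Cr^p.
$$

*Proof.* Choose $T$ with $\sup_x\mathbb E\|\mathrm D\varphi_T(x)\|^p\le\frac14$. By Proposition 3.1 there is $r_0>0$ such that $\mathbb E\sup_{B(x,r_0)}\|\mathrm D\varphi_T\|^p\le\frac12$ for all $x$. Put $R_j=\sup_{y\in B(x,r)}\operatorname{dist}(\varphi_{jT}x,\varphi_{jT}y)$. If $R_j<r_0$, then
$$
R_{j+1}\le R_j\sup_{B(\varphi_{jT}x,\,r_0)}\|\mathrm D\varphi_{jT,(j+1)T}\|.
$$
Hence $2^jR_j^p$, stopped when it is first at least $r_0^p$, is a nonnegative supermartingale. With probability at least $1-(r/r_0)^p$ it is never stopped, and then $R_j$ decays exponentially. ∎

Define the *separation probability*
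$$
\sigma(x,y)=\mathbb P(x\not\sim y).
$$
It is a pseudometric, and it is continuous by Lemma 4.4. The Markov property and martingale convergence give
$$
\sigma(\varphi_tx,\varphi_ty)=\mathbb P(x\not\sim y\mid\mathcal F_t)\longrightarrow\mathbf 1_{\{x\not\sim y\}}\quad\text{almost surely.} \tag{6}
$$
This also holds for $\mathcal F_0$-measurable points. By (6), the two-point motion never leaves either of the closed sets $\{\sigma=0\}$ and $\{\sigma=1\}$.

**Lemma 4.5 (Properties of the basins).**

1. *Almost surely, $\sigma(a_i,a_j)=1$ for $i\ne j$.*
2. *$\sigma$ is a metric.*
3. *Each fixed point almost surely lies in a basin.*
4. *For $r,\epsilon>0$ and all sufficiently large deterministic $T$, almost surely*
$$
\sup_x\,\mathbb P\Big(\varphi_Tx\notin\bigcup_iB(a_i(T),r)\,\Big|\,\mathcal F_0\Big)\le\epsilon .
$$

*Proof.* *Step 1: the clusters stay apart.* The process $\min_{i\ne j}\operatorname{dist}(a_i(t),a_j(t))$ is stationary and positive, so almost surely it does not tend to zero. Thus $a_i\not\sim a_j$, and (6) at $t=0$ gives part 1.

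*Step 2: $\sigma$ separates points.* The closed equivalence relation $\{\sigma=0\}$ is $\mathcal H$-invariant by Proposition 3.2. Suppose that it contains a pair of distinct points. Following this pair along a typical realization, we obtain equivalent points $x_j\ne y_j$ whose distance tends to zero. Along a subsequence, $x_j\to z$ and the direction from $x_j$ to $y_j$ converges. By Proposition 3.2(1), we may take $x_j=z$.

Since $\mathcal H$ is transitive on $SM$, every point is then approached from every direction by points equivalent to it. By part 1, some equivalence class $K$ is not all of $M$. Take $y\notin K$ and a point $z\in K$ nearest to $y$. Points of $K$ that approach $z$ from the direction of a minimizing geodesic to $y$ are eventually nearer to $y$ than $z$ is. This is a contradiction.

*Step 3: the basins fill $M$.* Put
$$
w(x)=\sum_i\big(1-\sigma(x,a_i)\big)=\mathbb P(x\sim a_i\text{ for some }i\mid\mathcal F_0)\le1.
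$$
By (6) and stationarity, $\mathbb E\,w(x)=\mathbb E\,w(\varphi_{-t,0}x)$. Integrating against $\rho$ and letting $t\to\infty$ gives
$$
\mathbb E\int w\,\mathrm d\rho=\mathbb E\int w\,\mathrm d\mu_\omega=1.
$$
As $w$ is continuous and $\rho$ has full support, $w\equiv1$ almost surely. Together with Lemma 4.4, this proves part 3.

*Step 4: uniformity.* Let $\mathcal C\subset M^N$ be the compact set of tuples $(c_i)$ such that $\sigma(c_i,c_j)=1$ for $i\neq j$ and $\sum_i(1-\sigma(\cdot,c_i))\equiv1$. Almost surely it contains $(a_i)$. On $M\times\mathcal C$, consider the continuous functions
$$
\mathbb E\min_i\sigma(\varphi_tx,\varphi_tc_i).
$$
They decrease in $t$, because a minimum of martingales is a supermartingale. They tend to zero, because almost surely $x\sim c_i$ for some $i$. By Dini's theorem the convergence is uniform. By part 2, $\sigma$ has a positive minimum on $\{\operatorname{dist}\ge r\}$, so Markov's inequality gives part 4. ∎

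We record two consequences. First, the points $a_i(t)$ are always at mutual distance at least
$$
b:=\min\{\operatorname{dist}(x,y):\sigma(x,y)=1\}>0.
$$
Second, $\bigcup_iU_i$ is almost surely dense. Hence the open sets
$$
U_i^+=M\setminus\bigcup_{j\ne i}\overline{U_j}\ \supset\ U_i
$$
form a partition of $M\setminus\Sigma$.

**Lemma 4.6 (Uncertainty exponent).** *$\Lambda$ has a unique positive zero $\kappa$, and $\kappa\le1$. For $0<p<\kappa<q$ there are $c,C>0$ with*
$$
c\operatorname{dist}(x,y)^q\le\sigma(x,y)\le C\operatorname{dist}(x,y)^p. \tag{7}
$$

*Proof.* A smooth curve whose endpoints satisfy $\sigma=1$ keeps length at least $b$ under the flow. Hence $\Lambda(1)\ge0$. By convexity there is $\kappa\in(0,1]$ such that $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. The upper bound in (7) follows from Lemma 4.4.

For the lower bound, choose $T$ with $\mathbb E|\mathrm D\varphi_Tv|^q\ge2|v|^q$ for all $v$. By Fatou's lemma and compactness of $SM$, there is $r_1\in(0,b)$ such that
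$$
\mathbb E\operatorname{dist}(\varphi_Tx,\varphi_Ty)^q\ge\operatorname{dist}(x,y)^q\quad\text{whenever }\operatorname{dist}(x,y)\le r_1 .
$$
Let $\tau$ be the first $j\geq 0$ with $\operatorname{dist}(\varphi_{jT}x,\varphi_{jT}y)>r_1$. On $\{\tau=\infty\}$ the martingale (6) cannot tend to $1$, because $r_1<b$. So on this event the distance tends to zero. Optional stopping now gives
$$
\operatorname{dist}(x,y)^q\le(\operatorname{diam}M)^q\,\mathbb P(\tau<\infty),\qquad
\sigma(x,y)\ge\mathbb P(\tau<\infty)\min_{\operatorname{dist}\ge r_1}\sigma .
$$
The last minimum is positive by Lemma 4.5(2). ∎

### 4.2 The fractal case

Assume $\kappa<1$, and fix $0<p<\kappa<q<1$. With $c$ as in (7), choose an integer $k$ such that
$$
ck\,(b/(2k))^q>3. \tag{8}
$$
Next choose $r\le b/4$ small, and then $T$ large, so that:

- **(a)** $\sigma(x,y)\le\frac1{3k}$ whenever $\operatorname{dist}(x,y)\le2r$;
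- **(b)** Lemma 4.5(4) holds with $\epsilon=\frac1{3k}$;
- **(c)** with probability at least $1-\frac1{4k}$, we have $\operatorname{diam}\varphi_tB(a_i,r)<r$ for all $i$ and all $t\ge T$.

Lemma 4.4 makes (c) possible once $NCr^p<\frac1{4k}$. We rescale time so that $T=1$. In this section all times are integers, and $B_i(t)=B(a_i(t),r)$.

Fix a $C^1$ curve $\gamma:[0,1]\to M$. A closed interval with rational endpoints is a *bridge at time $t$* if $\varphi_t\gamma$ sends its endpoints into two different balls $B_i(t)$. An interval *splits at time $t$* if it contains two bridges at time $t$ with disjoint interiors.

**Lemma 4.7 (Bridges split).** *On the event that $I$ is a bridge at time $t$,*
$$
\mathbb P(I\text{ splits at time }t+1\mid\mathcal F_t)\ge1/k.
$$

*Proof.* The ends of the arc $\varphi_t\gamma(I)$ are at least $b/2$ apart. Let $u_0<\dots<u_k$ be the first parameters at which its distance from its initial point equals $0,\frac b{2k},\dots,\frac b2$. By (7) and (8),
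$$
\sum_{l=1}^k\sigma\big(\varphi_t\gamma(u_{l-1}),\varphi_t\gamma(u_l)\big)>3.
$$
By continuity, we can keep this inequality with rational, $\mathcal F_t$-measurable $u_l\in I$.

Let $K$ count the intervals $[u_{l-1},u_l]$ that are bridges at time $t+1$. If such an interval is not a bridge, then either both of its ends lie in one ball, or one end lies outside all the balls. The martingale property (6), together with (a) and (b), gives
$$
3<\mathbb E[K\mid\mathcal F_t]+k\Big(\frac1{3k}+\frac2{3k}\Big).
$$
So $\mathbb E[K\mid\mathcal F_t]>2$. Since $K\le1+k\mathbf 1_{\{K\ge2\}}$, the claim follows. ∎

The lemma does not yet give a branching process. All bridges feel the same noise, so one later fluctuation could destroy many of them at once. We therefore accept a split only at times after which no bridge can be destroyed.

*Proof of Theorem 4.1(2).* By (5), the flow is not conjugate to a linear flow.

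*Step 1: regeneration times.* For $s\le t$, let $G_{s,t}\in\mathcal F_t$ be the event that
$$
\varphi_{s,u}B_i(s)\subset B_i(u)\quad\text{for all }i\text{ and all }s\le u\le t.
$$
Let $G_s=\bigcap_{t\ge s}G_{s,t}$. On $G_s$, a bridge at time $s$ remains a bridge at all later times. The flow property gives
$$
G_s\cap G_t=G_{s,t}\cap G_t\qquad(s\le t). \tag{9}
$$
These events do not depend on the labelling of the clusters, so $G_s=\theta_s^{-1}G_0$. By (c) and the ergodic theorem, the times $t$ at which $G_t\cap G_{t+1}$ occurs have density at least $1-\frac1{2k}$.

*Step 2: a tree of bridges.* Fix an enumeration of the pairs of rational intervals. For $\xi\in\{0,1\}^{\mathbb N}$, define intervals $I_t$ and counters $j_t$, starting from $I_0=[0,1]$ and $j_0=0$, as follows.

- If $G_t$ occurs and $I_{t-1}$ splits at time $t$, let $(I^0,I^1)$ be the first pair of bridges witnessing the split. Put $j_t=j_{t-1}+1$ and $I_t=I^{\xi_{j_t}}$.
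- Otherwise put $j_t=j_{t-1}$ and $I_t=I_{t-1}$.

We claim that, for each fixed $\xi$,
$$
\liminf_{t\to\infty}\frac{j_t}t\ge\frac1{2k}\quad\text{almost surely on }\{\gamma(0)\not\sim\gamma(1)\}. \tag{10}
$$

The interval $I_t$ depends on the future. Let $\hat I_t$ be the result of the first $t$ steps of the same recursion with each $G_s$ replaced by $G_{s,t}$. It is $\mathcal F_t$-measurable, and by (9) it equals $I_t$ on $G_t$.

Let $S_t\in\mathcal F_{t+1}$ be the event that $\hat I_t$ either is not a bridge at time $t$ or splits at time $t+1$. Lemma 4.7 gives $\mathbb P(S_t\mid\mathcal F_t)\ge1/k$. By the strong law for bounded martingale differences, the times at which $S_t$ occurs have lower density at least $1/k$. Hence $S_t\cap G_t\cap G_{t+1}$ occurs with lower density at least $\frac1{2k}$.

On $\{\gamma(0)\not\sim\gamma(1)\}$, the interval $I_t$ is a bridge at time $t$ for all large $t$. For $[0,1]$ this follows from Lemma 4.5(3), and for the later intervals it follows from Step 1. For such $t$, the event $S_t\cap G_t\cap G_{t+1}$ forces $j_{t+1}=j_t+1$. This proves (10).

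*Step 3: a Cantor set of crossings.* Let $\mathbf m$ be fair coin-tossing measure. By Fubini's theorem, for almost every realization with $\gamma(0)\not\sim\gamma(1)$, the bound (10) holds for $\mathbf m$-almost every $\xi$. Fix such a realization.

Let $t_j(\xi)$ be the time of the $j$-th accepted split, and put $J_j(\xi)=I_{t_j}$. Both depend only on $\xi_1,\dots,\xi_j$. Different words of length $j$ give intervals with disjoint interiors. By (10) there is $C_0$ such that
$$
\Xi=\{\xi:t_j(\xi)\le3kj+C_0\text{ for all }j\}
$$
has positive measure. Since $J_j$ is a bridge at time $t_j$, there is $c_1>0$ such that, for $\xi\in\Xi$,
$$
|J_j(\xi)|\ge\frac{b/2}{\operatorname{Lip}\varphi_{t_j}\operatorname{Lip}\gamma}\ge c_1e^{-3kLj}. \tag{11}
$$

Each $J_j$ meets $\gamma^{-1}(\Sigma)$. Indeed, on $G_s$ the trajectories from the open set $\varphi_s^{-1}B_i(s)$ stay within $r$ of $a_i(t)$ for all $t\ge s$. This set therefore meets no basin other than $U_i$, and so it lies in $U_i^+$. The ends of $\gamma(J_j)$ thus lie in different parts of the open partition $(U_i^+)$ of $M\setminus\Sigma$.

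By compactness we can define
$$
u(\xi)=\min\Big(\gamma^{-1}(\Sigma)\cap\bigcap_jJ_j(\xi)\Big),\qquad\nu=u_*(\mathbf m|_\Xi).
$$
By (11), an interval shorter than $c_1e^{-3kLj}$ meets at most two of the intervals $J_j(\xi)$ with $\xi\in\Xi$. Its $\nu$-measure is therefore at most $2^{1-j}$. The mass distribution principle gives
$$
\dim_H\gamma^{-1}(\Sigma)\ge\delta:=\frac{\log2}{3kL}. \tag{12}
$$

Moreover, $\Xi$ meets at least $\mathbf m(\Xi)2^j$ cylinders of length $j$. The corresponding intervals are bridges at every time $t\ge3kj+C_0$, and each contributes at least $b/2$ to the length of $\varphi_t\gamma$. This proves exponential growth of length, with $\eta=\log2/(3kT)$ in the original time scale.

*Step 4: the lower bound.* Fix a countable $C^1$-dense family of smooth embeddings $\Gamma:[0,1]\times[0,1]^{d-1}\to M$. Apply Fubini's theorem to (10) for the curves $\Gamma(\cdot,y)$. Almost surely, for every $\Gamma$ in the family and almost every $y$, the bound (12) holds whenever $\Gamma(0,y)\not\sim\Gamma(1,y)$.

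An open set $O$ meeting $\Sigma$ contains a coordinate ball that meets two basins. Hence it contains the image of some $\Gamma$ in the family whose two end faces lie in different basins. Almost every line of this tube meets $\Sigma$ in a set of dimension at least $\delta$.

By the slicing inequality [Mat95, Theorem 7.7], a set of zero $(d-1+s)$-dimensional Hausdorff measure meets almost every such line in a set of zero $s$-dimensional measure. Therefore $\dim_H(\Sigma\cap O)\ge d-1+\delta$.

*Step 5: the upper bound.* Cover $M$ by $O(2^{jd})$ deterministic balls of radius $2^{-j}$. Almost surely, any of these balls whose images shrink to diameter zero lies in a basin. By Lemma 4.4, the expected number of balls meeting $\Sigma$ is $O(2^{j(d-p)})$. Markov's inequality and the Borel–Cantelli lemma bound the upper box dimension of $\Sigma$ by $d-p$. Now let $p\uparrow\kappa$. ∎

### 4.3 The rigid case

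The next two lemmas assume only (H) and $\Lambda(1)=0$. Put $F(v)=F_1(v)+F_1(-v)$. By (4),
$$
\mathbb E\,F(\mathrm D\varphi_tv)=F(v). \tag{13}
$$
We use the basic theory of Finsler geodesics, as in [BCS00].

**Lemma 4.8 (A Finsler metric).** *$F$ is a smooth, reversible, strongly convex Finsler metric.*

*Proof.* Only convexity needs proof. Let $\hat F$ be the fibrewise convex envelope of $F$, which is a continuous family of norms. The function $v\mapsto\mathbb E\hat F(\mathrm D\varphi_1v)$ is convex and at most $F$, so it is at most $\hat F$. Let $c=\min\hat F/F>0$, attained at $v$. Then
$$
0\le\mathbb E(\hat F-cF)(\mathrm D\varphi_1v)\le\hat F(v)-cF(v)=0.
$$
Proposition 3.2(2) gives $\hat F=cF$. So $F$ is convex.

Differentiate (13) twice along the fibre, as Proposition 3.1 permits:
$$
\nabla^2F(v)[w,w]=\mathbb E\,\nabla^2F(\mathrm D\varphi_1v)[\mathrm D\varphi_1w,\mathrm D\varphi_1w].
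$$
The integrand is nonnegative. The directions $v$ for which $\ker\nabla^2F(v)=\mathbb Rv$ form an open set. This set contains any minimizer of $F/|\cdot|$, by comparison with the Riemannian norm. By Proposition 3.2(2), the direction of $\mathrm D\varphi_1v$ falls in it with positive probability. Hence $\nabla^2F(v)[w,w]>0$ whenever $w\notin\mathbb Rv$, which is strong convexity. ∎

From now on, geodesics are $F$-geodesics. We write $\gamma_v$ for the unit-speed geodesic with initial direction $v$, and $d_F$ for the distance. A vector field is *projective* if its flow maps geodesics to geodesics up to parametrization. Integrating (13) along a minimizing geodesic gives
$$
\mathbb E\,d_F(\varphi_tx,\varphi_ty)\le d_F(x,y), \tag{14}
$$
on $M$ and on each of its coverings.

**Lemma 4.9 (Geodesics are preserved).** *Let $\hat M$ be a connected covering of $M$. Let $E\subset\hat M^2$ be a closed set that the two-point motion never leaves. Suppose that $d_F$ attains a positive minimum on $E$, and scale $F$ so that this minimum is $1$. Then every $\gamma_v$ is minimizing on $[0,1]$ and satisfies $(\gamma_v(0),\gamma_v(1))\in E$. Moreover, $V_0,\dots,V_m$ are projective.*

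*Proof.* Call a curve *short* if it has length $1$ and its pair of endpoints lies in $E$. Short curves exist and are minimizing geodesics. For each $l$, the $(l+1)$-point motion never leaves the closed set
$$
\Big\{(x_0,\dots,x_l):(x_0,x_l)\in E,\ \sum_id_F(x_{i-1},x_i)=1\Big\}.
$$
Indeed, at later times the sum is at least $1$, while by (14) its mean is at most $1$.

Length is the supremum of such sums. So by Proposition 3.2(3), the group $\mathcal H$ and the maps $e^{tV_0}$, $t\ge0$, send short curves to short curves. Since $\mathcal H$ is transitive on directions, every geodesic segment of length $1$ is short. These maps therefore send geodesics to geodesics. So do their inverses, because a geodesic is determined by one of its directions. ∎

The next lemma is purely geometric.

**Lemma 4.10 (Recognizing the sphere).** *Let $\hat M$ be a complete connected reversible Finsler manifold of dimension $d\ge2$. Suppose that, for each $x$, all unit-speed geodesics from $x$ are minimizing on $[0,1]$ and reach the same point $x^*$ at time $1$. Suppose also that the flows of projective fields generate a group transitive on $S\hat M$. Then there is a smooth diffeomorphism $\hat M\to\mathbb S^d$ under which $x^*=-x$ and all projective fields are linear.*

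*Proof.* *Step 1: topology.* Several minimizing geodesics from $x$ meet at $x^*$, so none is minimizing beyond time $1$. Hence $\exp_x$ maps the closed unit ball onto $\hat M$. It is injective on the open ball and collapses the boundary to $x^*$. So $\hat M$ is homeomorphic to $\mathbb S^d$, and $x^*$ is the only point at distance at least $1$ from $x$. By reversibility, $x^{**}=x$.

*Step 2: finite dimension.* A field is projective exactly when its lift preserves the foliation of $S\hat M$ by geodesics. Thus the projective fields form a Lie algebra $\mathfrak g$.

Fix $x$ and $y\notin\{x,x^*\}$. A complete geodesic through $x$ is a union of unit segments between $x$ and $x^*$, and only one such segment contains $y$. So exactly one complete geodesic passes through both $x$ and $y$.

Suppose that $V\in\mathfrak g$ and its first derivatives vanish at $x$ and $y$. Then its flow preserves each geodesic through $x$ or $y$. A point $z$ off their common geodesic lies on two such geodesics with different tangent lines, so $V(z)=0$. These points are dense, and hence $V=0$. It follows that $\dim\mathfrak g\le2(d+d^2)$.

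*Step 3: a round metric.* By Palais's theorem [Pal57], a finite-dimensional Lie algebra of vector fields on a closed manifold integrates to a connected Lie transformation group. The group of $\mathfrak g$ is transitive on $S\hat M$. By Step 1, this manifold is compact, and its fundamental group is trivial for $d\ge3$ and of order two for $d=2$.

Montgomery's theorem [Mon50] states that a connected Lie group acting transitively on a compact manifold with finite fundamental group has a transitive compact subgroup. Let $K$ be such a subgroup, and let $g_0$ be a $K$-invariant Riemannian metric on $\hat M$. Since $K$ is transitive on directions, $(\hat M,g_0)$ is two-point homogeneous. By Wang's classification [Wan52], it is a compact symmetric space of rank one. Being homeomorphic to a sphere, it is a round sphere.

*Step 4: great circles.* For a $g_0$-unit vector $v$, let $\mathbf c(v)\perp v$ be the $g_0$-curvature vector of the Finsler geodesic tangent to $v$. Its length is constant, by transitivity of $K$. By reversibility, $\mathbf c(-v)=\mathbf c(v)$.

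Suppose that $\mathbf c\ne0$. Then $\mathbf c/|\mathbf c|$ is an even self-map of the unit sphere of $T_x\hat M$, so it has even degree. It is also homotopic to the identity, because $\mathbf c(v)\perp v$. This is a contradiction.

Thus the Finsler geodesics are the great circles, and $x^*=-x$. A diffeomorphism permuting the great circles preserves antipodal pairs and induces a collineation of $\mathbb{RP}^d$. By the fundamental theorem of projective geometry, it is induced by a matrix. Hence all fields in $\mathfrak g$ are linear. ∎

*Proof of Theorem 4.1(1).* Apply Lemma 4.9 with $\hat M=M$ and $E=\{\sigma=1\}$. To use Lemma 4.10, we must show that the geodesics from a point all meet at time $1$.

*Step 1: basins along a geodesic.* On $\{x\not\sim y\}$, the pair $(\varphi_tx,\varphi_ty)$ approaches $E$ by (6). Fatou's lemma and (14) therefore give $\sigma\le d_F$. For a unit-speed geodesic $\gamma$ and $0<s<1$, it follows that
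$$
1=\sigma(\gamma(0),\gamma(1))\le\sigma(\gamma(0),\gamma(s))+\sigma(\gamma(s),\gamma(1))\le1.
$$
So almost surely exactly one of the relations $\gamma(0)\sim\gamma(s)$ and $\gamma(s)\sim\gamma(1)$ holds. The same applies to the parameters $s,1,1+s$. Therefore, almost surely,
$$
\gamma(0)\sim\gamma(s)\iff\gamma(1)\sim\gamma(1+s). \tag{15}
$$

*Step 2: unit spheres miss the interface.* Fix $x$ and put $Y=\{\gamma_v(1):v\in S_xM\}$. The map
$$
\Psi(w,s)=(\gamma_w(1),\gamma_w(1+s))
$$
from $SM\times(0,1)$ to $M^2$ is continuous. It is injective, because geodesic segments of length less than $1$ are unique minimizers. Both manifolds have dimension $2d$, so $\Psi$ is open by invariance of domain.

Almost surely, the union of the basins is dense, $x$ lies in a basin, and (15) holds for $\gamma=\gamma_w$ on a fixed countable dense set of pairs $(w,s)$. Fix such a realization and any $y=\gamma_v(1)\in Y$.

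Choose $s_0>0$ small. For $(w,s)$ near $(v,s_0)$, both $\gamma_w(0)$ and $\gamma_w(s)$ lie in the basin of $x$. Since $\Psi$ is open, (15) gives nonempty open sets $Z\ni y$ and $Z'$ such that $z\sim z'$ for a dense set of pairs in $Z\times Z'$.

The set $Z'$ meets some basin $U_j$. If $Z$ meets $U_i$, then $(Z\cap U_i)\times(Z'\cap U_j)$ contains such a pair, and so $i=j$. Thus $Z$ meets only one basin, and $y\notin\Sigma$.

*Step 3: conclusion.* The set $Y$ is connected because $d\ge2$. By Step 2, it almost surely lies in a single $U_i^+$. Two fixed points $y,y'\in Y$ almost surely lie in basins, hence in the same basin. So $\sigma(y,y')=0$, and $y=y'$ by Lemma 4.5(2).

Lemma 4.10 now makes the flow linear. For $i\ne j$ we have $d_F(a_i,a_j)\ge\sigma(a_i,a_j)=1$, so $a_j=-a_i$. Thus $N=2$ and $U_2=-U_1$. Lemma 2.1 completes the proof. ∎

*Proof of Theorem 4.3.* The flow preserves non-contractibility of loops, and the lengths of non-contractible loops are bounded below. So $\Lambda(1)\ge0$, which is Elworthy's argument. Linear flows give equality by (5).

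Suppose that $\Lambda(1)=0$. Let $\hat M$ be the universal cover, and let $E$ be the set of pairs of distinct points with the same projection. This set is closed and invariant under the lifted flow. By compactness of $M$, the distance $d_F$ attains a positive minimum on it.

By Lemma 4.9, the connected set $\{\gamma_v(1):v\in S_x\hat M\}$ lies in the discrete fibre through $x$, so it is a single point $x^*$. Lemma 4.10 identifies $\hat M$ with $\mathbb S^d$ and makes the flow linear. Distinct points of a fibre are at distance at least $1$, so each fibre is $\{x,-x\}$. Hence $M=\mathbb{RP}^d$. ∎

### 4.4 Perturbations of the RQF

*Proof of Corollary 4.2.* *Step 1: the two clusters persist.* Let $\vartheta$ be the angle between $x$ and $y$, and put $\psi(x,y)=(\sin\vartheta)^{1/2}$. This Lyapunov function is also used in [Sha26]. Let $\mathcal L_\varepsilon$ be the generator of the two-point motion. By (2),
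$$
\mathcal L_0\psi=-\big(\tfrac12\cos^2\vartheta+\sin^2\vartheta\big)\psi\le-\tfrac12\psi .
$$

By oddness, the fields $(Y_j(x),Y_j(y))$ are tangent to the submanifold $\{y=\pm x\}$. In polar coordinates around it, with radius $\varrho$, they are smooth up to $\varrho=0$ and send $\varrho$ to a smooth multiple of $\varrho$. The function $\psi$ is $\varrho^{1/2}$ times a smooth positive function. Hence $|Y_j\psi|+|Y_j^2\psi|\le C\psi$, and $\mathcal L_\varepsilon\psi\le-\frac14\psi$ for small $\varepsilon$.

The flow consists of odd diffeomorphisms, so the two-point motion neither enters nor leaves $\{y=\pm x\}$. Itô's formula and localization give
$$
\mathbb E\,\psi(\varphi_tx,\varphi_ty)\le e^{-t/4}\psi(x,y).
$$
Letting $y\to x$ and using Fatou's lemma, we get $\Lambda(\frac12)\le-\frac14$. So $\lambda<0$. The same estimate shows that the stationary process $\sum_{i,j}\psi(a_i(t),a_j(t))$ vanishes, so $a_j=\pm a_i$. By oddness, $\rho$ and $\mu_\omega$ are invariant under $x\mapsto-x$. Thus there are exactly two clusters, and they are antipodal.

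*Step 2: no coordinates make the flow linear.* Otherwise the coefficients would generate a Lie algebra of dimension at most $n^2-1$. The fields of the RQF already generate the $(n^2-1)$-dimensional algebra of linear fields. So every $Y_j$ would be linear, contrary to assumption. Hence Theorem 4.1(2) applies. ∎

## 5 Discussion and Future Work

### 5.1 Including a quartic form

The exponent $\kappa$ is explicit for isotropic random gradient flows. Suppose that the random potential on $\mathbb S^{n-1}$ has covariance $t\,C(\langle x,y\rangle)$, and put $c_1=C'(1)$ and $c_2=C''(1)$. Per unit time, a component of its gradient has variance $c_1$. The diagonal and off-diagonal entries of its Hessian have variances $c_1+3c_2$ and $c_2$. The Itô formula for gradient systems [ER96, Lemma 4A] gives
$$
\Lambda(p)=\tfrac p2\big[(p-1)(c_1+3c_2)+(n-2)(c_2-c_1)\big].
$$
The RQF plus an independent random quartic form has $C(z)=z^2/2+\varepsilon^2z^4/4$. Then $\lambda=(n-7)\varepsilon^2-2$, and when this is negative,
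$$
\kappa=1-\frac{(n-2)\varepsilon^2}{2+5\varepsilon^2}.
$$
This model is a random gradient flow with antipodal symmetry, and its one-point motion is a rescaled Brownian motion. Its interface is nevertheless fractal for every such $\varepsilon\ne0$.

### 5.2 The role of the assumptions

Condition (H) cannot be replaced by ellipticity on $M$. On $\mathbb S^2\times\mathbb S^2$, run the RQF in the first factor and, independently, the synchronizing flow $\mathrm dX_t=P_{X_t}\partial W_t$ of [Bax86] in the second. There are two clusters, and $\Sigma$ is a smooth copy of $\mathbb S^1\times\mathbb S^2$.

The condition $d\ge2$ is also needed. Lifts of the RQF to coverings of the circle have more than two clusters and a finite interface.

### 5.3 The exact dimension

Since $\Sigma(\theta_t\omega)=\varphi_t\Sigma(\omega)$, ergodicity shows that $\dim_H\Sigma$ is almost surely constant. We do not determine its value in the fractal case, and our $\delta$ is not optimized. The upper bound $d-\kappa$ comes from an average over the noise, which rare realizations may dominate, so it need not be attained. For the quartic model we obtain $0<\dim_H\Sigma-(n-2)\le(n-2)\varepsilon^2/2$. Whether the excess is of exact order $\varepsilon^2$ remains open.
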